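# A short complexity proof for linearized block coordinate descent methods, with a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Nabou, El Bourkhissi, Stich and Valkonen on LiBCoD, a randomized block Gauss–Newton method for nonsmooth composite problems. We give a short proof of its $\mathcal O(\epsilon^{-2})$ rate, for the same algorithm and the same stationarity measure, by following one subgradient along the iterates. The explicit bound originally stated cannot be proved in general, because a Lasso problem in two variables violates it. Apart from numerical factors, our bound differs from it in three ways, and we show that each change is necessary. We also prove the original bound, with a better constant, for a blockwise residual. For a single block, this gives the original theorem.

**Keywords.** Composite optimization, Gauss–Newton method, random block updates, iteration complexity.

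## 1 Introduction and motivation

Many estimation problems combine a convex loss, a nonlinear model and a separable regularizer. They take the form

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+h(F(x))+g(x),\qquad g(x)=\sum_{i=1}^{n_{\rm block}}g_i(x^i),\tag{1}$$

where $f$ and $F$ are smooth, $h$ is smooth and convex, and each $g_i$ is convex. The LiBCoD method of Nabou et al. [6] draws a block at random, linearizes $f$ and $F$ in that block, and minimizes the resulting model plus a quadratic term. Their main result [6, Theorem 3.1] asserts that $\mathbb E[\operatorname{dist}(0,\partial\varphi(x_{k+1}))]\le\epsilon$ for some $k$ not exceeding

$$\left(\frac{4A^2}{p\,\beta_{\min}\epsilon^2}+\frac{2L_hM^FL^F}{p\,\beta_{\min}\epsilon}\right)\Delta,\qquad A:=L^f+L^F\sqrt{2L_h\Delta}+\bar\beta.\tag{2}$$

Here $\Delta=\varphi(x_0)-\varphi^*$, and $p=p_{\min}$ is a lower bound on the sampling probabilities. The other constants are defined in Section 3.

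**With two or more blocks, this assertion is false.** In Example 5.1 the bound (2) equals $16$, yet no run of the method is $\epsilon$-stationary at any of its first $100$ iterates. The faulty step is the identity

$$\sum_i p_i\operatorname{dist}^2(0,\partial_i\varphi(x_{k+1}))=\mathbb E\big[\operatorname{dist}^2(0,\partial_{i_k}\varphi(x_{k+1}))\mid x_k\big]$$

in [6, (17)], which treats $x_{k+1}$ as independent of the sampled index $i_k$. A valid proof must also control the blocks that were not sampled.

**Related Work.** The complexity analysis of random coordinate descent was developed by Nesterov [7]. For nonconvex composite problems, the rates for independently sampled blocks in [9, 4] concern proximal-gradient residuals, which can be much smaller than $\operatorname{dist}(0,\partial\varphi(x_k))$. The recent papers [10, 13] prove almost sure convergence results by considering the steps that the unsampled blocks would have taken. Theorem 3.2 below uses the same device. We know of no earlier correction of (2).

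The ingredients of our proof have precedents. The bound on $\nabla h$ by the objective gap, which produces the constant $A$, is taken from [6] and Marumo, Okuno and Takeda [5]. Keeping a subgradient of $g_i$ while other blocks move is standard for cyclic methods [1, 2]. Our final recursion has the same form as the error-feedback recursion of Richtárik, Sokolov and Fatkhullin [11]. The nonmonotone reference value goes back to Zhang and Hager [14]; see also [3].

**Contributions.** Our main observation is that a LiBCoD step erases one random block of a subgradient and adds an error controlled by the decrease of $\varphi$. The results are as follows.

- (i) We derive the $\mathcal O(\epsilon^{-2})$ rate from two short lemmas and one scalar recursion (Theorem 3.1). The proof needs no case distinction, no partition of the iterations and no prior proof of asymptotic convergence. It also covers the nonmonotone method.
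- (ii) We prove (2), with $2A^2$ in place of $4A^2$, for the quantity that the argument of [6] actually controls (Theorem 3.2).
- (iii) Compared with (2), our bound contains a coupling term, the factor $p^{-2}$ instead of $p^{-1}$, and a logarithm of the initial residual. We show that none of these can be removed.

**Structure of the paper.** Section 2 collects the elementary facts that we use. Sections 3 and 4 treat the monotone and nonmonotone methods. Section 5 contains the counterexamples.

## 2 Notations and preliminaries

Norms are Euclidean for vectors and spectral for matrices. Let $P_i$ be the orthogonal projection of $\mathbb R^n$ onto block $i$, and let $Q_i=I-P_i$. The maps $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $\ell:=f+h\circ F$. By the sum rule [12, Exercise 8.8], the limiting subdifferential $\partial\varphi(x)$ is the product of the sets $\partial_i\varphi(x):=\nabla_i\ell(x)+\partial g_i(x^i)$. We write

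$$r(x)=\operatorname{dist}(0,\partial\varphi(x)),\qquad r_i(x)=\operatorname{dist}(0,\partial_i\varphi(x)),\qquad \log_+t=\log\max\{1,t\},$$

with $\operatorname{dist}(0,\emptyset)=\infty$.

If $h\ge h^*$ is convex on $\mathbb R^m$ and $\nabla h$ is $L_h$-Lipschitz, then

$$h(u')-h(u)\ge\langle\nabla h(u),u'-u\rangle+\tfrac1{2L_h}\|\nabla h(u')-\nabla h(u)\|^2,\tag{3}$$

$$\|\nabla h(u)\|^2\le2L_h\,(h(u)-h^*).\tag{4}$$

Inequality (3) is in [8, Theorem 2.1.5]. Inequality (4) follows from the descent lemma at the point $u-\nabla h(u)/L_h$.

Next, let $\psi$ be continuously differentiable, with $\nabla_i\psi$ being $\Lambda$-Lipschitz on a convex set $\mathcal C$ with nonempty interior. If $x,x+d\in\mathcal C$ and $d=P_id$, then

$$\psi(x+d)-\psi(x)-\langle\nabla\psi(x),d\rangle\le\tfrac\Lambda2\|d\|^2,\qquad\|\nabla\psi(x+d)-\nabla\psi(x)\|\le\Lambda\|d\|.\tag{5}$$

Both follow from $\psi(y+d)-\psi(y)=\int_0^1\langle\nabla_i\psi(y+td),d^i\rangle\,dt$. Taking $y=x$ gives the first. If $x$ and $x+d$ are interior points, the integral is $\Lambda\|d\|$-Lipschitz in $y$ near $x$, and differentiating in $y$ gives the second. For boundary points, contract both points toward an interior point and pass to the limit.

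## 3 Monotone linearized block coordinate descent method

**Assumption 1.** The iterates lie in a compact convex set $\mathcal C$ with nonempty interior, and:

1. For every $i$, the maps $\nabla_if$ and $\nabla_iF$ are Lipschitz on $\mathcal C$ with constants $L^f$ and $L^F$.
2. The function $h$ is convex and $\nabla h$ is $L_h$-Lipschitz, with $L_h>0$.
3. The functions $g_i$ are proper, lower semicontinuous and convex.
4. We have $f\ge f^*$ and $g\ge g^*$ on $\mathcal C$, and $h\ge h^*$ on $\mathbb R^m$.

This is the setting of [6], whose Taylor estimates tacitly use the convexity of $\mathcal C$. The interior is needed only for the second inequality in (5). Without it, that inequality and our results hold with $L^f$ and $L^F$ multiplied by $\sqrt{n_{\rm block}}$.

**Algorithm 3.1 (Monotone LiBCoD [6]).** Choose $x_0\in\operatorname{dom}g$ and $\gamma_0\ge\beta_{\min}>0$. For $k=0,1,\dots$:

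1. Draw $i=i_k$. Given the past, each block has probability at least $p>0$. Put $x=x_k$ and $J=\nabla F(x)$.
2. For $\beta=\gamma_k,2\gamma_k,4\gamma_k,\dots$, compute the trial step
$$d=\operatorname*{argmin}_{s=P_is}\ \langle\nabla f(x),s\rangle+h(F(x)+Js)+g(x+s)+\tfrac\beta2\|s\|^2,\tag{6}$$
until
$$\varphi(x+d)\le\varphi(x)-\tfrac\beta2\|d\|^2.\tag{7}$$
3. Set $x_{k+1}=x+d$, $\beta_{k+1}=\beta$ and $\gamma_{k+1}=\max\{\beta/2,\beta_{\min}\}$.

As in (2), $\bar\beta$ is a deterministic upper bound on the $\beta_k$; Remark 3.1 gives an explicit one. Let $M^F$ bound all $\|\nabla_iF(x_k)\|$, and let $M\le\sqrt{n_{\rm block}}\,M^F$ bound all $\|\nabla F(x_k)\|$. Set

$$\varphi^*=f^*+h^*+g^*,\qquad\Delta=\varphi(x_0)-\varphi^*,\qquad L=L^f+L^F\sqrt{2L_h\Delta},\qquad A=L+\bar\beta.$$

With $\delta_k:=\varphi(x_k)-\varphi(x_{k+1})$, we use the test (7) only through

$$\varphi(x_k)\le\varphi(x_0),\qquad\delta_k\ge\max\Big\{\varphi(x_k)-\varphi(x_{k+1}),\ \tfrac{\beta_{\min}}2\|x_{k+1}-x_k\|^2\Big\},\qquad\sum_k\delta_k\le\Delta.\tag{8}$$

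### 3.1 Sufficient decrease

Consider a trial step (6) with $x^+=x+d\in\mathcal C$. We need $\nabla h$ at three points:

$$w=\nabla h(F(x)),\qquad\hat w=\nabla h(F(x)+Jd),\qquad w^+=\nabla h(F(x^+)).$$

Put $W=\|w-\hat w\|^2+\|\hat w-w^+\|^2$. The optimality condition of (6) reads

$$\xi^i\in\partial g_i(x^i+d^i),\qquad\text{where}\quad\xi:=-P_i(\nabla f(x)+J^T\hat w)-\beta d.\tag{9}$$

Let $\psi=f+\langle w^+,F\rangle$, so that $\nabla\psi(x^+)=\nabla\ell(x^+)$. By (4), this function satisfies (5) with

$$\Lambda=L^f+L^F\sqrt{2L_h(\varphi(x^+)-\varphi^*)}.\tag{10}$$

In particular, $\Lambda\le L$ for every accepted step.

**Lemma 3.1.** *Under Assumption 1,*
$$\varphi(x)-\varphi(x^+)\ge\big(\beta-\tfrac\Lambda2\big)\|d\|^2+\tfrac1{2L_h}W.$$

*Proof.* By (9) and two applications of (3),

$$\begin{aligned}
g(x)-g(x^+)&\ge\langle\nabla f(x),d\rangle+\langle\hat w,Jd\rangle+\beta\|d\|^2,\\
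h(F(x))-h(F(x)+Jd)&\ge-\langle\hat w,Jd\rangle+\tfrac1{2L_h}\|w-\hat w\|^2,\\
h(F(x)+Jd)-h(F(x^+))&\ge\langle w^+,F(x)+Jd-F(x^+)\rangle+\tfrac1{2L_h}\|\hat w-w^+\|^2.
\end{aligned}\tag{11}$$

Sum these and add $f(x)-f(x^+)$ to both sides:

$$\varphi(x)-\varphi(x^+)\ge\beta\|d\|^2+\tfrac1{2L_h}W-\big[\psi(x^+)-\psi(x)-\langle\nabla\psi(x),d\rangle\big].$$

By (5), the bracket is at most $\frac\Lambda2\|d\|^2$. ∎

The next lemma carries a full subgradient from one iterate to the next.

**Lemma 3.2.** *Let Assumption 1 hold and put $\kappa=4A(A+2L_hM^2)/\beta_{\min}$. At every iteration there is a vector $e_k$ with $\|e_k\|^2\le\kappa\delta_k$ such that*
$$v\in\partial\varphi(x_k)\quad\Longrightarrow\quad Q_{i_k}v+e_k\in\partial\varphi(x_{k+1}).$$

*Proof.* Drop the index $k$ and set $e=\nabla\ell(x^+)-Q_i\nabla\ell(x)+\xi$. Only block $i$ has moved, so (9) gives $Q_i(v-\nabla\ell(x))+\xi\in\partial g(x^+)$. Adding $\nabla\ell(x^+)$ proves the inclusion.

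Substituting $\xi$ and $\nabla\ell(x)=\nabla f(x)+J^Tw$, we get

$$e=\nabla\psi(x^+)-\nabla\psi(x)-\beta d+J^T(w^+-\hat w)+Q_iJ^T(\hat w-w).\tag{12}$$

Hence (5) and the Cauchy–Schwarz inequality give

$$\|e\|^2\le\big(A\|d\|+M\sqrt{2W}\big)^2\le(A+2L_hM^2)\big(A\|d\|^2+W/L_h\big).$$

By Lemma 3.1 and (8), $W/L_h\le2\delta+L\|d\|^2$ and $\|d\|^2\le2\delta/\beta_{\min}$. The last factor is therefore at most $2(A+L+\beta_{\min})\delta/\beta_{\min}\le4A\delta/\beta_{\min}$. ∎

### 3.2 Complexity of monotone LiBCoD

**Theorem 3.1 (Iteration complexity).** *Let Assumption 1 hold, let $r(x_0)<\infty$, and let $\epsilon>0$. Then $\mathbb E[r(x_k)^2]>\epsilon^2$ for at most*

$$N=\frac{32A(A+2L_hM^2)\,\Delta}{p^2\beta_{\min}\,\epsilon^2}+\frac2p\log_+\frac{2r(x_0)^2}{\epsilon^2}\tag{13}$$

*indices $k\ge1$. In particular, $\mathbb E[r(x_k)]\to0$, and*
$$\mathbb E[\operatorname{dist}(0,\partial\varphi(x_{k+1}))]\le\epsilon\quad\text{for some }0\le k\le N.$$

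*Proof.* Choose $v_0\in\partial\varphi(x_0)$ of norm $r(x_0)$ and define

$$v_{k+1}=Q_{i_k}v_k+e_k.$$

By Lemma 3.2, $v_k\in\partial\varphi(x_k)$ for all $k$. Put $\theta=p/2$. Since $v_k$ is determined before $i_k$ is drawn,

$$\mathbb E\|Q_{i_k}v_k\|^2\le(1-p)\,\mathbb E\|v_k\|^2\le(1-\theta)^2\,\mathbb E\|v_k\|^2.$$

The convexity inequality $\|a+b\|^2\le\|a\|^2/(1-\theta)+\|b\|^2/\theta$ now yields

$$\mathbb E\|v_{k+1}\|^2\le(1-\theta)\,\mathbb E\|v_k\|^2+\frac\kappa\theta\,\mathbb E[\delta_k].$$

Unrolling this recursion gives

$$\mathbb E[r(x_k)^2]\le(1-\theta)^kr(x_0)^2+\frac\kappa\theta\sum_{t<k}(1-\theta)^{k-1-t}\,\mathbb E[\delta_t].$$

The first term exceeds $\epsilon^2/2$ for at most $\theta^{-1}\log_+(2r(x_0)^2/\epsilon^2)$ indices $k\ge1$. By (8), the second terms sum over $k$ to at most $\kappa\Delta/\theta^2$, so at most $2\kappa\Delta/(\theta\epsilon)^2$ of them exceed $\epsilon^2/2$. The two counts add up to $N$. The remaining claims follow from Jensen's inequality. ∎

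The condition $r(x_0)<\infty$ says that $\partial g(x_0)\ne\emptyset$. It is automatic when each $g_i$ is finite-valued or an indicator function. Example 5.3 shows that it cannot be dropped.

**Remark 3.1 (The line search).** The theorem is stated in terms of $\bar\beta$, as is (2). For completeness, we show that a trial point $x^+\in\mathcal C$ with $\beta\ge L$ passes (7). Thus, if $\mathcal C$ contains the trial points, the search terminates and one may take $\bar\beta=\max\{\gamma_0,2L\}$.

By Lemma 3.1 and (10), it suffices to show that $D:=\varphi(x^+)-\varphi^*\le\Delta$. Suppose that $D>\Delta$. Then $d\ne0$, so $t:=(\beta-L^f/2)\|d\|^2>0$. The first two lines of (11), together with (5) for $f$, give

$$t\le\varphi(x)-f(x^+)-h(F(x)+Jd)-g(x^+)\le\Delta.$$

Also $L^F\sqrt{2L_h\Delta}\,\|d\|^2\le t$, so Lemma 3.1 implies

$$D\le\Delta-t+\frac t2\sqrt{\frac D\Delta}\le\Big(1-\frac t\Delta\Big)\Delta+\frac t\Delta\cdot\frac D2<D,$$

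a contradiction.

The bound (2) itself is valid when each block is measured just after its own update. Let $\tilde x_{k,i}$ be the point that iteration $k$ would accept if block $i$ were drawn, and put

$$\tilde r_k=\Big(\sum_ir_i(\tilde x_{k,i})^2\Big)^{1/2}.$$

For a single block, $\tilde r_k=r(x_{k+1})$, so the next result contains [6, Theorem 3.1] in that case.

**Theorem 3.2 (Blockwise complexity).** *Under Assumption 1, for every $\epsilon>0$ we have $\mathbb E[\tilde r_k]\le\epsilon$ for some*

$$0\le k\le\tilde N:=\left(\frac{2A^2}{p\,\beta_{\min}\epsilon^2}+\frac{2L_hM^FL^F}{p\,\beta_{\min}\epsilon}\right)\Delta.$$

*Proof.* Put $B=L_hM^FL^F/2$. Block $i$ of $e$ belongs to $\partial_i\varphi(x^+)$, and $\|w^+-\hat w\|\le L_hL^F\|d\|^2/2$. Thus (12) gives $r_i(x^+)\le A\|d\|+B\|d\|^2$. Consequently,

$$\tilde r_k\le A\sqrt{S_k}+BS_k,\qquad S_k:=\sum_i\|\tilde x_{k,i}-x_k\|^2.$$

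Since $p\,\mathbb E[S_k]\le\mathbb E\|x_{k+1}-x_k\|^2$, (8) gives $\sum_k\mathbb E[S_k]\le2\Delta/(p\beta_{\min})$. Some $k\le\tilde N$ therefore has $s:=\mathbb E[S_k]\le(A^2/\epsilon^2+2B/\epsilon)^{-1}$. For this $k$,

$$\mathbb E[\tilde r_k]\le A\sqrt s+Bs\le\frac\epsilon2+\frac{A^2s}{2\epsilon}+Bs\le\epsilon.\qquad∎$$

## 4 Nonmonotone linearized block coordinate descent method

The nonmonotone method of [6] replaces $\varphi(x)$ on the right of (7) by a reference value $\mathcal R_k$, where

$$\mathcal R_0=\varphi(x_0),\qquad\mathcal R_{k+1}=(1-u_{k+1})\mathcal R_k+u_{k+1}\varphi(x_{k+1}),\qquad0<u_{\min}\le u_{k+1}\le1.$$

**Theorem 4.1 (Iteration complexity).** *Theorems 3.1 and 3.2 hold for the nonmonotone method after dividing the first term of $N$, and all of $\tilde N$, by $u_{\min}$.*

*Proof.* Redefine $\delta_k=\mathcal R_k-\varphi(x_{k+1})$. The test gives $\delta_k\ge\frac{\beta_{\min}}2\|x_{k+1}-x_k\|^2$, and

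$$\mathcal R_{k+1}=\mathcal R_k-u_{k+1}\delta_k\ge\varphi(x_{k+1}).$$

Hence $\varphi^*\le\varphi(x_k)\le\mathcal R_k\le\varphi(x_0)$. It follows that (8) holds with its last inequality replaced by $\sum_k\delta_k\le\Delta/u_{\min}$. The proofs of both theorems use the test only through (8). ∎

Because $\mathcal R_k\ge\varphi(x_k)$, a trial step that passes (7) also passes the nonmonotone test. Remark 3.1 therefore still applies.

## 5 Necessity of the corrections

All three examples have two blocks, independent draws, $f^*=h^*=g^*=0$ and $\gamma_0=\beta_{\min}\ge L$. The trial points stay in the indicated set $\mathcal C$. By Remark 3.1 the first trial is always accepted, so $\bar\beta=\beta_{\min}$ and the two methods generate the same iterates.

**Example 5.1 (The coupling term).** Let $\lambda,R>0$ and

$$\varphi(x)=\tfrac\lambda2(x^1-x^2)^2+\epsilon|x^1|+\epsilon|x^2|,\qquad x_0=(R,R),$$

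with $f=0$, $F(x)=x^1-x^2$ and $h(u)=\lambda u^2/2$. Sample uniformly and write $\beta=\beta_{\min}$. Then $L^f=L^F=0$, $L_h=\lambda$, $M^2=2$, $A=\beta$ and $\Delta=2\epsilon R$. The bound (2) equals $8\beta\Delta/\epsilon^2$.

On $\mathcal C=[0,R]^2$, an update of block $i$ replaces $x^i$ by

$$\max\Big\{0,\ \frac{\lambda x^j+\beta x^i-\epsilon}{\lambda+\beta}\Big\},\qquad j\ne i.$$

Each step thus lowers $\min\{x^1,x^2\}$ by less than $\epsilon/\lambda$. While both coordinates are positive, the two partial derivatives of $\varphi$ sum to $2\epsilon$. On every run, therefore,

$$r(x_k)\ge\sqrt2\,\epsilon\qquad\text{for all }k\le\frac{\lambda R}\epsilon=\frac{L_hM^2\Delta}{4\epsilon^2}.$$

For $\epsilon=\beta=R=1$ and $\lambda=100$, this covers all $k\le100$, whereas (2) equals $16$. Using the positive constant $L^f=1$ raises (2) only to $64$.

The choice $\beta=\sqrt\lambda$ also refutes the $\mathcal O(\sqrt{L_h}/\epsilon^2)$ rate deduced from (2) in [6]. For $\gamma_0=\beta_{\min}=\sqrt{L_h}\ge1$, with the other constants fixed and $\bar\beta$ as in Remark 3.1, the first term of (13) is $\mathcal O(L_h/\epsilon^2)$. The example shows that this order is sharp.

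**Example 5.2 (The factor $p^{-2}$).** Fix integers $a\ge10$ and $K\ge1$, and let $p=1/a$. The blocks $y\in\mathbb R$ and $z\in\mathbb R^2$ are drawn with probabilities $1-p$ and $p$. Take $F=0$, $h(u)=u^2/2$ and

$$f(y,z)=1-a\langle z,c(y)\rangle,\qquad c(y)=(\cos py,\sin py),\qquad g_1(y)=2|y|.$$

Let $g_2$ be the indicator of $Z=\{z:\|z\|\le p\}$. Start from $(2K,0)$ with $\beta_{\min}=2$. On $\mathcal C=[0,2K]\times Z$ we have $|\nabla_yf|\le p$ and may take $L^f=2$. Thus $A=4$, $M=0$, $\Delta=4K+1$ and $r(x_0)\le2a$.

During the first $K$ iterations, each update of $y$ lowers it by $1+\nabla_yf/2\in[0.95,1.05]$. Each update of $z$ projects $z+\frac a2c(y)$ onto $Z$. This places $z$ on the boundary, at an angle of at most $\arcsin(2p^2)<0.05$ from $c(y)$.

Fix $k\le K$. We have $r(x_k)>3a/4$ in each of the following situations.

- The block $z$ has never been drawn. Then $z=0$ and $r_2(x_k)=a$.
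- The last update of $z$ was followed by $j$ updates of $y$, with $a\le j<2a$. The angle between $z$ and $c(y)$ then lies in $[0.9,2.15]$, so its sine exceeds $3/4$. The claim follows because $r_2(x_k)$ is the distance from $ac(y)$ to the ray $\mathbb R_+z$.

Extend the independent draws fictitiously to negative times. One of these situations occurs whenever the last $a$ draws are all $y$ but the last $2a$ are not all $y$. This event has probability $q(1-q)\ge2/9$, where $q=(1-1/a)^a\in[1/3,1/2]$. With $\epsilon=a/6$, we obtain

$$\mathbb E[r(x_k)]>\epsilon\quad\text{for all }k\le K,\qquad\text{and}\qquad K\ge\frac\Delta5=\frac\Delta{180\,p^2\epsilon^2}.$$

The logarithmic term of (13) is independent of $K$. Letting $K\to\infty$ and then $a\to\infty$ shows that $p^{-2}$ cannot be replaced by any $o(p^{-2})$.

**Example 5.3 (The initial residual).** Take $f=0$, $F=0$, $h(u)=u^2/2$ and $g_1=|\cdot|$. Let $g_2(t)=1-\sqrt t$ on $[0,1]$ and $+\infty$ elsewhere. Draw the second block with probability $p\le1/2$, and start from $x_0=(0,\tau)$ with $0\le\tau<1$. On $\mathcal C=[0,1]^2$ we have $L=M=0$ and $\Delta\le1$, while $r(x_0)=1/(2\sqrt\tau)$ can be arbitrarily large.

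With probability $(1-p)^k$ the second block has not been drawn, and then $x_k=x_0$. Hence

$$\mathbb E[r(x_k)]\ge(1-p)^k\,r(x_0)\ge\exp(-2pk)\,r(x_0).$$

At least $\frac1{2p}\log_+(r(x_0)/\epsilon)$ iterations are therefore needed. For $\tau=0$ the expectation is infinite at every iteration, so even asymptotic convergence in expectation requires $r(x_0)<\infty$.

## 6 Conclusion

In this paper, we obtained the $\mathcal O(\epsilon^{-2})$ complexity of both LiBCoD variants from the recursion $v_{k+1}=Q_{i_k}v_k+e_k$. The explicit bound of [6] holds for a single block, and for a blockwise residual in general. For the full residual with several blocks it fails, and each of the three changes in (13) is needed. Our examples establish their necessity separately; we do not claim that (13) is optimal in all parameters at once.
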